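\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Exponential size of two-sided inequalities that represent tropical linear spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
We consider the representation of a tropical cone in the parametric form $\bm{x}=\bm{S}\bm{v}$, where the parameters obey a two-sided inequality $\bm{A}\bm{v}\leq\bm{B}\bm{v}$ with arbitrary real coefficients. We construct explicit rational linear spaces in dimension $d$ whose tropicalizations need $2^{\Omega(d)}$ parameters or constraints in every such representation, which is optimal up to the constant in the exponent. The same holds for the tropicalization of an ordinary polyhedral cone with at most $d$ facets. The bound remains valid for approximate representations and for the quadratic constraints of tropical spectrahedra. It also shows that matrix sparsification in a two-sided inequality cannot simulate ordinary linear equations without exponential growth, and includes a lower bound of $2^{\Omega(d)}$ for monotone circuits as a special case.
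\end{abstract}

\section{Introduction}

The solutions of a tropical two-sided inequality $\bm{A}\bm{x}\leq\bm{B}\bm{x}$ form a finitely generated cone \cite{BH}. Krivulin \cite{K1} obtains its generators by setting entries of $\bm{B}$ to zero and collecting the columns of the resulting Kleene stars. This yields a complete solution $\bm{x}=\bm{S}\bm{v}$ with a vector $\bm{v}$ of free parameters, and a similar method applies to equations \cite{K2}. The matrix $\bm{S}$ can have exponentially many columns \cite{AGK}, in which case the inequality is a much shorter description than its solution. For other cones the generators are the shorter description.

Both descriptions are special cases of the form $\bm{x}=\bm{S}\bm{v}$, $\bm{A}\bm{v}\leq\bm{B}\bm{v}$. This form accommodates sums, intersections and linear images of cones at little cost, and so one may ask whether it gives compact answers whenever the cone has a simple origin. The least size of such a representation is the tropical counterpart of the extension complexity of a polytope \cite{Y,FMPTW}.

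The simplest candidates come from conventional linear algebra. A polyhedral cone in general position over Puiseux series is tropicalized one inequality at a time, with no growth of its description \cite{DY,ABGJ}. A tropicalized linear space may need exponentially many equations \cite{BJSST,YY}, but in the standard example of a uniform matroid, auxiliary unknowns remove this growth (see Example~\ref{X-uniform}). To our knowledge, no superpolynomial lower bound was known for tropical linear spaces, or for tropicalizations of cones with few facets, once auxiliary unknowns and arbitrary coefficients are allowed.

The closest results concern monotone circuits, which correspond to acyclic systems with coefficients zero and one. Lower bounds for them go back to Razborov \cite{R85}. They extend to acyclic circuits over the reals \cite{P}, and are known for problems of linear algebra and matching \cite{GKRS,CGRSS,CFMSY}. The best explicit bounds that we know for $d$ inputs have the form $2^{d^{1/2-o(1)}}$ \cite{CKR,S}, whereas $2^{\Omega(d)}$ is known for formulas \cite{PR}. These results do not directly apply to a two-sided inequality. Such an inequality encodes a mean payoff game \cite{AGG}, and unrolling its cycles into a circuit takes a number of steps that depends on the coefficients. Bounds for ordinary linear programs, of the kind studied in \cite{OP}, cannot apply to a cone with few facets either.

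In this paper we exhibit a linear space $L\subseteq\mathbb{R}^{d}$, given by fewer than $d$ equations with coefficients $0,\pm1$, such that the tropicalizations of $L$ and of its nonnegative part have least representation size $2^{\Theta(d)}$. We deduce this from a bound for isotone subhomogeneous systems of inequalities, with no restriction on cycles or coefficients. Even for monotone Boolean circuits, the bound improves the exponents quoted above.

The proof restricts the system to random subcubes, where each unknown is controlled by a few coordinates. An entropy inequality confines all failures of this property to a small set of points and a small set of subcubes. A fixed point argument then replaces the induction over gates that is available for circuits.

We proceed in the following order. Section~\ref{S-DNR} fixes the notation and states the known results that we use. Section~\ref{S-PRC} formulates the problem and constructs the cones. In Section~\ref{S-FRS} we study functions on random subcubes. The main results, Theorems~\ref{T-system} and~\ref{T-cone}, are proved in Section~\ref{S-LB}, and Section~\ref{S-E} contains two examples.

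\section{Definitions, notation and known results}
\label{S-DNR}

\subsection{Semifield, matrices and cones}

We work in the semifield $\mathbb{X}=[0,\infty)$ with addition $\oplus=\max$ and ordinary multiplication. The logarithm maps it isomorphically onto the $(\max,+)$-algebra. Matrix products are tropical and inequalities between vectors are componentwise, whereas $+$ and $\sum$ keep their conventional meaning. A vector is \textit{regular} if it has no zero entries, and $\bm{1}$ is the vector of ones.

A \textit{cone} is a subset of $\mathbb{X}^{d}$ closed under $\oplus$ and scalar multiplication. For a linear subspace of $\mathbb{R}^{d}$ or a polyhedral cone in the nonnegative orthant, its \textit{tropicalization} is the cone spanned by the indicator vectors of the supports of its elements. This agrees with the usual definition by valuations of Puiseux series. For a subspace it gives the tropical linear space, or Bergman fan, of the associated matroid \cite{AK,YY,DY}.

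\subsection{Relative entropy}

For distributions on a finite set, put $D(P\|Q)=\sum P\ln(P/Q)$. This quantity is nonnegative and convex, and does not increase when the same random map is applied to both distributions. It satisfies
\begin{equation}
D(P\|Q)\geq-\ln Q(\mathop\mathrm{supp}P).
\label{I-support}
\end{equation}
When $P$ and $Q$ are fixed, we write $D(U)$ for the relative entropy of the two laws of a random variable $U$, and $D(U\mid V)=D(U,V)-D(V)$.

We use the standard tensorization of entropy contraction. Let $U_{1},\ldots,U_{M}$ be independent under $Q$, and let each $V_{i}$ be obtained from $U_{i}$ by a random map, independently of everything else. Suppose that each map multiplies the relative entropy with respect to the $Q$-law of $U_{i}$ by at most $\vartheta$. The law of $V_{i}$ given $V_{<i}$ is a mixture of its laws given $U_{<i}$, and hence
\begin{equation}
D(V)=\sum_{i}D(V_{i}\mid V_{<i})\leq\sum_{i}D(V_{i}\mid U_{<i})\leq\vartheta\sum_{i}D(U_{i}\mid U_{<i})=\vartheta D(U).
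\label{I-tensor}
\end{equation}

\subsection{Expansion, matchings and fixed points}

Consider a finite bipartite graph with positive weights $\mu$ and $\nu$ on its two sides. A \textit{fractional matching} is a nonnegative function $P$ on the edges whose marginals do not exceed $\mu$ and $\nu$. Its \textit{mass} $|P|$ is the sum of its values.

Besides linear programming duality, we need the following facts.
\begin{enumerate}
\item[(F1)]
The largest mass of a fractional matching equals the least weight of a vertex cover. This is a case of the max-flow min-cut theorem.
\item[(F2)]
Let $\xi$ be uniform on $\{0,1\}^{M}$, and obtain $\xi'$ by resampling each coordinate independently with probability $s$. If a set $X$ has density $\mu(X)$, then $\Pr[\xi,\xi'\in X]\leq\mu(X)^{2/(2-s)}$ (the small-set expansion theorem \cite[Section~9.5]{O}).
\item[(F3)]
There is an explicit infinite family of $6$-regular graphs $G=(V,E)$ in which every set $U\subseteq V$ has at least $\frac{1}{2}\min(|U|,|V\setminus U|)$ boundary edges. The Ramanujan graphs of \cite{LPS} have this property.
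\item[(F4)]
A set-valued map from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point \cite{Ka}.
\end{enumerate}

\section{Parametric representation with constraints}
\label{S-PRC}

A \textit{representation} of a cone $\mathcal{K}\subseteq\mathbb{X}^{d}$ is an equality
\begin{equation}
\mathcal{K}=\{\bm{S}\bm{v}\mid\bm{v}\in\mathbb{X}^{k},\ \bm{A}\bm{v}\leq\bm{B}\bm{v}\},
\label{E-linear}
\end{equation}
where $\bm{S}\in\mathbb{X}^{d\times k}$ and $\bm{A},\bm{B}\in\mathbb{X}^{m\times k}$. Its \textit{size} is $m+k$. With a third matrix $\bm{C}\in\mathbb{X}^{m\times k}$, we also consider \textit{quadratic representations}
\begin{equation}
\mathcal{K}=\{\bm{S}\bm{v}\mid\bm{v}\in\mathbb{X}^{k},\ (\bm{A}\bm{v})_{i}^{2}\leq(\bm{B}\bm{v})_{i}(\bm{C}\bm{v})_{i},\ i=1,\ldots,m\}.
\label{E-quadratic}
\end{equation}
They reduce to \eqref{E-linear} when $\bm{C}=\bm{B}$, and include the projections of tropical Metzler spectrahedral cones \cite{AGS}. The problem is to bound the size from below.

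\subsection{Construction of cones}

Let $G=(V,E)$ be a graph from (F3) with $n=|E|=3|V|>1200$, and let $E(u)$ be the set of edges at a vertex $u$. Fix the constant $r=2^{10^{9}}$, which we make no attempt to optimize. A \textit{labelling} assigns a word from $\{0,1\}^{r}$ to each edge. Let $I$ be the set of pairs $(u,\alpha)$, where $u\in V$ and $\alpha$ is a labelling of $E(u)$. We index coordinates by $\{0\}\cup I$, so that the dimension $d=1+2^{6r}n/3$ is linear in $n$.

Define $L\subseteq\mathbb{R}^{d}$ by the conventional equations
\begin{equation}
\sum_{\alpha}p_{u,\alpha}=p_{0},
\qquad
\sum_{\alpha:\,\alpha_{e}=a}p_{u,\alpha}=\sum_{\alpha:\,\alpha_{e}=a}p_{u',\alpha},
\label{E-marginals}
\end{equation}
the first for every vertex $u$, and the second for every edge $e=uu'$ and word $a$. The nonnegative part $L_{+}$ of $L$ is the cone over a local marginal polytope \cite{WJ}, and has at most $d$ facets.

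For a labelling $\xi$ of $E$, let $Z_{\xi}\subseteq I$ consist of the pairs $(u,\xi|_{E(u)})$, and let $\bm{s}_{\xi}$ be the indicator vector of $\{0\}\cup Z_{\xi}$.We examine three cones: the span $\mathcal{K}_{0}$ of all vectors $\bm{s}_{\xi}$, the tropicalization $\mathcal{K}_{+}$ of $L_{+}$, and the tropicalization $\mathcal{K}_{L}$ of $L$. Since $\bm{s}_{\xi}\in L_{+}$, we have $\mathcal{K}_{0}\subseteq\mathcal{K}_{+}\subseteq\mathcal{K}_{L}$.

To obtain inequalities valid on these cones, identify the orientations of $G$ with the vectors in $\{0,1\}^{E}$. Choose a vertex $u_{0}$, and define the \textit{demand} $\beta_{u}$ to be $4$ for $u=u_{0}$ and $3$ otherwise. The demands sum to $n+1$, whereas the indegrees of any orientation sum to $n$. For a labelling $\eta$, let $Z'_{\eta}$ be the set of pairs $(u,\alpha)$ such that $u$ has indegree $\beta_{u}$ when each edge $e\in E(u)$ is oriented by the inner product $\langle\alpha_{e},\eta_{e}\rangle$ modulo $2$.

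\begin{lemma}
\label{L-valid}
If $\bm{p}\in L$ vanishes on $I\setminus Z'_{\eta}$, then $p_{0}=0$. Every $\bm{x}\in\mathcal{K}_{L}$ satisfies
\begin{equation}
x_{0}\leq\bigoplus_{i\in I\setminus Z'_{\eta}}x_{i}.
\label{I-valid}
\end{equation}
\end{lemma}
\begin{proof}
Multiply each $p_{u,\alpha}$ by the indegree of $u$ determined by $\alpha$ and $\eta$, and sum over $I$. The sum equals $\sum_{u}\beta_{u}p_{0}=(n+1)p_{0}$. On the other hand, an edge with a given word enters exactly one of its ends, so by \eqref{E-marginals} each edge contributes $p_{0}$. Hence the sum equals $np_{0}$, and $p_{0}=0$. It follows that \eqref{I-valid} holds for the generators of $\mathcal{K}_{L}$, and therefore on their span.
\end{proof}

\subsection{Partial orientations}

No orientation meets all demands, but this cannot be detected on a small set of edges. The next lemma is a width argument of the kind familiar from resolution \cite{BW,AD}.

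\begin{lemma}
\label{L-safe}
There is a nonempty family of orientations of subsets $K\subseteq E$ with $|K|\leq n/50$, called safe, that has the following properties.
\begin{enumerate}
\item
Every restriction of a safe orientation is safe.
\item
A safe orientation of $K$ has a safe extension to every $K'\supseteq K$ with $|K'|\leq n/50$.
\item
If $E(u)\subseteq K$, then $u$ has indegree $\beta_{u}$ in every safe orientation of $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider orientations of $G$ in which one vertex, the \textit{hole}, has indegree one less than its demand, and all other demands are met exactly. An Eulerian orientation is of this kind, with hole $u_{0}$. In each such orientation, the numbers of arcs entering and leaving any vertex set differ by at most $2$.

After deletion of a set $K$ of at most $n/50$ edges, there remains a strong component with more than $|V|/2$ vertices, which we call large. Otherwise, taking the components in reverse topological order, we obtain a set $U$ with $|V|/4\leq|U|\leq3|V|/4$ whose leaving arcs all lie in $K$. However, (F3) gives at least $|V|/16-1=n/48-1>n/50$ leaving arcs.

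Call an orientation of $K$ safe if it extends to an orientation as above whose hole lies in the large component of $G-K$. The empty orientation is safe because an Eulerian orientation of a connected graph is strongly connected. The first property holds since restoring edges can only enlarge the large component. The third holds since a vertex isolated in $G-K$ is not the hole.

To prove the second, note that the large component $U'$ of $G-K'$ lies in that of $G-K$. Take a directed path in $G-K$ from the hole to $U'$, stop it at its first vertex in $U'$, and reverse it. This moves the hole into $U'$, and changes no arc in $K$ or inside $U'$. The new orientation therefore has a safe restriction to $K'$.
\end{proof}

\section{Functions on random subcubes}
\label{S-FRS}

Identify the labellings of $E$ with the points of $\Omega=\{0,1\}^{M}$, where $M=nr$. Put $\delta=1/r$ and $s=(1-\delta)/3\geq1/4$.

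A \textit{pattern} is a word $\sigma$ of length $M$ in the symbols $0,1,\ast,\dot{0},\dot{1}$. The positions with a dot are \textit{marked}. The subcube $[\sigma]$ consists of the points that agree with $\sigma$ outside the stars, with the dots ignored. We join $\xi$ to $\sigma$ when $\xi\in[\sigma]$. All fractional matchings below belong to this incidence graph.

Let $\nu$ be the distribution of a pattern with independent symbols, where $0,1,\ast$ each have probability $s$, and $\dot{0},\dot{1}$ each have probability $\delta/2$. Choosing $\xi$ uniformly in $[\sigma]$ defines a distribution $Q$ on incident pairs. Its marginal $\mu$ on $\Omega$ is uniform.

For a set $J$ of marked positions, write $\sigma'\sim_{J}\sigma$ if $\sigma'$ is obtained from $\sigma$ by interchanging $\dot{0}$ and $\dot{1}$ at some marked positions outside $J$. For $f:\Omega\to\mathbb{R}$, define
\begin{equation*}
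f^{\circ}(\sigma)=\max_{|J|\leq n/200}\ \min_{\sigma'\sim_{J}\sigma}\ \max_{\xi\in[\sigma']}f(\xi).
\end{equation*}
This is the value of the maximum of $f$ on the subcube that can be guaranteed by retaining only a few marked symbols. We aim to show that $f(\xi)\leq f^{\circ}(\sigma)$ for all incident pairs, once small sets of points and patterns are discarded.

\subsection{Switching of marked symbols}

We begin with an estimate for the indicator function $1_{X}$ of a set. The proof treats one coordinate at a time, as in order shattering \cite{ARS}, and controls a quadratic norm.

\begin{lemma}
\label{L-switch}
For any $X\subseteq\Omega$, we have $Q\{\xi\in X,\ 1_{X}^{\circ}(\sigma)=0\}\leq2^{-2\cdot10^{6}n}$.
\end{lemma}
\begin{proof}
Put $\gamma=\sqrt{r/6}$. Give the five symbols their probabilities as weights, and add a sixth symbol $\forall$ of weight $\delta$. For a function $g\geq0$ on $\{0,1\}$ with mean $\bar{g}$, define $\widehat{g}(a)=g(a)$ for $a=0,1$, $\widehat{g}(\ast)=\bar{g}$, and
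\begin{equation*}
(\widehat{g}(\forall),\widehat{g}(\dot{a}))
=
\begin{cases}
(\bar{g},0), & \text{if $g(0)g(1)>0$};
\\
(0,\gamma g(a)), & \text{otherwise}.
\end{cases}
\end{equation*}

Take the quadratic norm of $g$ with uniform probability weights, and that of $\widehat{g}$ with the weights of the symbols. In the first case, $\|\widehat{g}\|\leq\|g\|$ because $\bar{g}\leq\|g\|$. In the second case $\bar{g}^{2}=\|g\|^{2}/2$, and so
\begin{equation*}
\|\widehat{g}\|^{2}=(2s+s/2+\delta\gamma^{2})\|g\|^{2}\leq\|g\|^{2}.
\end{equation*}

Start with $g_{0}=1_{X}$, and obtain $g_{i}$ from $g_{i-1}$ by applying this transformation in coordinate $i$, for each choice of the other coordinates. Then $\|g_{M}\|\leq1$. By the Cauchy--Schwarz inequality, the weighted sum of the values of $g_{M}$ is at most $(1+\delta)^{M/2}\leq e^{n/2}$.

To each incident pair $(\xi,\sigma)$ assign a word $\chi$ from left to right. Put $\chi_{i}=\forall$ if position $i$ is marked and $g_{i-1}(\chi_{<i},a,\xi_{>i})>0$ for both $a=0,1$. Otherwise put $\chi_{i}=\sigma_{i}$. Let $J$ be the set of positions that remain marked in $\chi$.

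We claim that the weighted value of $g_{i}$ at any argument equals the integral of $1_{X}(\xi)\gamma^{|J\cap\{1,\ldots,i\}|}$ with respect to $Q$ over the event that $(\chi_{\leq i},\xi_{>i})$ is this argument. Indeed, given $\xi$ and $\sigma_{<i}$, the symbol $\sigma_{i}$ equals $\xi_{i}$, $\ast$ or $\dot{\xi}_{i}$ with probabilities $2s$, $s$ and $\delta$. The claim thus follows by induction from the definition of $\widehat{g}$. For $i=M$ it gives
\begin{equation}
\mathrm{E}_{Q}[1_{X}(\xi)\gamma^{|J|}]\leq e^{n/2},
\label{I-moment}
\end{equation}
and shows that $g_{M}(\chi)>0$ whenever $\xi\in X$.

Furthermore, if $g_{i}$ is positive at a word, then every substitution of bits for the symbols $\forall$ in this word gives a subcube that meets $X$. This also follows by induction, since positivity at $\forall$ implies positivity at both bits, and positivity at $\ast$ implies it at one of them. Hence, for $\xi\in X$, every $\sigma'\sim_{J}\sigma$ satisfies $[\sigma']\cap X\neq\emptyset$.

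The event in the lemma therefore implies $|J|>n/200$. By \eqref{I-moment}, its probability is at most $e^{n/2}(6/r)^{n/400}\leq2^{-2\cdot10^{6}n}$.
\end{proof}

\subsection{Rearrangement of fractional matchings}

A set of pairs of small probability can still involve all points and all patterns. The next lemma allows us to pass from probabilities to vertex covers. It serves as a removal lemma of the type studied in \cite{FR}, with polynomial dependence. The entropy inequality behind it is a discrete analogue of the bounds on entropic transportation cost in \cite{C}.

\begin{lemma}
\label{L-rearrange}
For every nonzero fractional matching $P_{0}$, there is a distribution $P$ on incident pairs that has the same marginals as $P_{0}/|P_{0}|$ and satisfies $Q(\mathop\mathrm{supp}P)\geq|P_{0}|^{120}$.
\end{lemma}
\begin{proof}
Among the distributions on incident pairs with these marginals, choose $P$ to minimize $\Delta=D(P\|Q)$. The bounds on the marginals of $P_{0}$ give $D(\xi),D(\sigma)\leq-\ln|P_{0}|$.

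Under both $P$ and $Q$, construct a word $\omega\in\{0,1,\ast\}^{M}$ from $(\xi,\sigma)$ by erasing the dots and replacing each star $\sigma_{i}$ by $\xi_{i}$ independently with probability $1/2$. Then $\xi\in[\omega]\subseteq[\sigma]$. We first verify that
\begin{equation}
D(\omega\mid\sigma)\leq\tfrac{1}{2}\Delta,
\qquad
D(\omega\mid\xi)\leq\tfrac{29}{60}\Delta.
\label{I-contraction}
\end{equation}

Given $\sigma$, the word $\omega$ reveals each undetermined bit of $\xi$ with probability $1/2$. For one bit this halves the relative entropy. Hence \eqref{I-tensor} yields $D(\omega\mid\sigma)\leq D(\xi\mid\sigma)/2\leq\Delta/2$.

Given $\xi$, the stars of $\sigma$ occur independently with probability $s$ under $Q$, and $\omega$ retains each of them with probability $1/2$. For the relative entropy $\mathrm{kl}$ of two Bernoulli laws, Taylor's formula gives
\begin{equation*}
\mathrm{kl}(p,s)=\int_{s}^{p}\frac{p-u}{u(1-u)}\,du,
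\qquad
\mathrm{kl}\left(\frac{p}{2},\frac{s}{2}\right)=\int_{s}^{p}\frac{p-u}{u(1-u)}\cdot\frac{1-u}{2-u}\,du.
\end{equation*}
The factor $(1-u)/(2-u)$ decreases, and equals $1/2$, $7/15$ and $3/7$ at $u=0$, $1/8$ and $1/4$. For $p\geq s$, the second integral is thus at most $3/7$ of the first. For $p<s$, the weight $(u-p)/(u(1-u))$ increases on $[p,s]$, so at least half of it lies where $u\geq(p+s)/2\geq1/8$. The ratio of the integrals is then at most $(1/2+7/15)/2=29/60$. The relative entropy of the set of stars of $\sigma$ given $\xi$ is at most $\Delta$, and so \eqref{I-tensor} proves the second inequality in \eqref{I-contraction}.

Under $Q$, the variables $\xi$ and $\sigma$ are independent given $\omega$, because each $\omega_{i}$ determines either $\xi_{i}$ or $\sigma_{i}$. Define
\begin{equation*}
P'(\xi,\omega,\sigma)=P(\xi,\omega)P(\sigma\mid\omega).
\end{equation*}
The law of $(\xi,\sigma)$ under $P'$ is supported on incident pairs and has the prescribed marginals. By the minimality of $\Delta$ and by \eqref{I-contraction},
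\begin{equation*}
\Delta\leq D(P'\|Q)=D(\xi,\omega)+D(\omega,\sigma)-D(\omega)\leq D(\xi)+D(\sigma)+\tfrac{59}{60}\Delta.
\end{equation*}
Thus $\Delta\leq-120\ln|P_{0}|$, and it remains to apply \eqref{I-support}.
\end{proof}

We now treat real functions. The bound must not depend on the number of their values, since we allow arbitrary coefficients in the inequalities.

\begin{lemma}
\label{L-matching}
For any $f:\Omega\to\mathbb{R}$, a fractional matching supported on the pairs with $f(\xi)>f^{\circ}(\sigma)$ has mass at most $2^{-4n}$.
\end{lemma}
\begin{proof}
Let $P_{0}$ be such a matching, and put $T=2^{8400n}$. Order the points by nondecreasing values of $f$, and divide them into $T$ consecutive groups $X_{1},\ldots,X_{T}$ of equal size. Let $X_{>i}$ be the union of the groups after $X_{i}$, and let $Y_{i}$ be the set of patterns that $P_{0}$ joins to $X_{i}$.

If $\sigma\in Y_{i}$, then $f^{\circ}(\sigma)$ is less than every value of $f$ on $X_{>i}$, and hence $1_{X_{>i}}^{\circ}(\sigma)=0$. By Lemma~\ref{L-switch}, we have $Q(X_{>i}\times Y_{i})\leq2^{-2\cdot10^{6}n}$. A rearrangement with the same marginals does not take a matching out of $X_{>i}\times Y_{i}$. Lemma~\ref{L-rearrange} and (F1) therefore provide a vertex cover, of weight at most $2^{-16000n}$, for the incident pairs in this product.

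Delete these covers for all $i$, and let $P_{1}$ be the remaining part of $P_{0}$. Then $|P_{0}|\leq|P_{1}|+2^{-5n}$, and we may assume $P_{1}\neq0$.

Write $i(\xi)$ for the number of the group of $\xi$. If $P_{1}$ joins $\sigma$ to $X_{i}$, then every remaining point of $[\sigma]$ has $i(\xi)\leq i$. In particular, this number $i=i(\sigma)$ is unique. Apply Lemma~\ref{L-rearrange} to $P_{1}$ to obtain $P$. We have $i(\xi)\leq i(\sigma)$ on the support of $P$. The two sides have equal expectations because they do under $P_{1}/|P_{1}|$. Consequently, $P$ is supported on the union of the sets $X_{i}\times Y'_{i}$, where the sets $Y'_{i}=\{\sigma\mid i(\sigma)=i\}$ are disjoint.

Two independent uniform points of a random subcube $[\sigma]$ are distributed as in (F2). Since $s\geq1/4$, the mean square of $Q(\xi\in X_{i}\mid\sigma)$ is at most $T^{-8/7}$. Two applications of the Cauchy--Schwarz inequality give
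\begin{equation*}
|P_{1}|^{120}\leq\sum_{i=1}^{T}Q(X_{i}\times Y'_{i})\leq T^{-4/7}\sum_{i=1}^{T}\nu(Y'_{i})^{1/2}\leq T^{-1/14}=2^{-600n}.
\end{equation*}
As a result, $|P_{0}|\leq2\cdot2^{-5n}\leq2^{-4n}$.
\end{proof}

\subsection{Simultaneous correction of fixed points}

In Razborov's approximation method \cite{R85}, the function at each gate is corrected after those at its predecessors; see \cite{NM} for its relation to Boolean circuits with cycles. We correct all functions at once and pay for the errors only at a fixed point. The cost is then independent of any number of iterations.

\begin{lemma}
\label{L-fixed}
Let $\Gamma$ be a compact interval, and let $\bm{\Psi}_{\xi}:\Gamma^{N}\to\Gamma^{N}$ be a continuous map for each $\xi\in\Omega$. There is a function $\bm{t}:\Omega\to\Gamma^{N}$ such that, with $\bm{f}(\xi)=\bm{\Psi}_{\xi}(\bm{t}(\xi))$, the following statements hold for all patterns $\sigma$ outside a set of $\nu$-measure at most $2N2^{-4n}$.
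\begin{enumerate}
\item
Some $\xi\in[\sigma]$ satisfies $\bm{t}(\xi)=\bm{f}(\xi)$.
\item
All $\xi\in[\sigma]$ satisfy $t_{j}(\xi)\leq f_{j}^{\circ}(\sigma)$ for $j=1,\ldots,N$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a function $f:\Omega\to\Gamma$, consider the linear program
\begin{equation}
\begin{aligned}
&\text{minimize}
&&\textstyle\sum_{\xi}\mu(\xi)g(\xi)+\sum_{\sigma}\nu(\sigma)h(\sigma),
\\
&\text{subject to}
&&g,h\geq0,
\qquad
g(\xi)+h(\sigma)\geq f(\xi)-f^{\circ}(\sigma)\quad\text{for $\xi\in[\sigma]$}.
\end{aligned}
\label{P-cover}
\end{equation}
Its dual asks for a fractional matching of maximum weight, with edge weights $f(\xi)-f^{\circ}(\sigma)$. There is an optimal matching that uses only edges of positive weight, and its mass is at most $2^{-4n}$ by Lemma~\ref{L-matching}. By complementary slackness, this matching saturates every vertex at which an optimal pair $(g,h)$ is positive. Every optimal pair thus satisfies
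\begin{equation}
\mu\{g>0\}\leq2^{-4n},
\qquad
\nu\{h>0\}\leq2^{-4n}.
\label{I-errors}
\end{equation}

Since $f^{\circ}$ takes values in $\Gamma$, an optimal pair has $g\leq f-\min\Gamma$ and $h\leq\max\Gamma-\min\Gamma$; otherwise one of its entries could be decreased. In particular, $f-g$ takes values in $\Gamma$. The optimal value is continuous in $f$, as the dual program shows. Hence the set of all functions $f-g$ obtained from optimal pairs is nonempty and convex, and has closed graph as a function of $f$.

Given $\bm{t}:\Omega\to\Gamma^{N}$, form $\bm{f}$ as in the statement, and assign to $\bm{t}$ all tuples $(f_{j}-g_{j})_{j}$ such that $(g_{j},h_{j})$ solves \eqref{P-cover} for $f_{j}$. By (F4), we can choose $\bm{t}$ and optimal pairs so that $t_{j}=f_{j}-g_{j}$ for all $j$.

The second statement holds when all $h_{j}(\sigma)$ vanish. By \eqref{I-errors}, this excludes measure at most $N2^{-4n}$. The points with $\bm{t}(\xi)\neq\bm{f}(\xi)$ have $\mu$-measure at most $N2^{-4n}$. Since $Q$ has marginals $\mu$ and $\nu$, the same bound holds for the $\nu$-measure of the patterns whose subcubes contain only such points.
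\end{proof}

\section{Lower bounds on the size of representations}
\label{S-LB}

\subsection{Isotone systems of inequalities}

An \textit{isotone system} of order $N$ with input $Z\subseteq I$ has the form
\begin{equation}
t_{j}\leq\phi_{j}(\bm{t},Z),
\qquad
j=1,\ldots,N,
\qquad
\bm{t}\in\mathbb{X}^{N}.
\label{I-system}
\end{equation}
Each function $\phi_{j}\geq0$ depends on at most two entries of $\bm{t}$, and on the membership of at most one index in $Z$. It is continuous in $\bm{t}$, nondecreasing in both arguments, and satisfies $\phi_{j}(\lambda\bm{t},Z)\leq\lambda\phi_{j}(\bm{t},Z)$ for $\lambda\geq1$. The system \textit{accepts} $Z$ if it has a solution with $t_{1}\geq1$.

The plan of converting a width bound into a size bound by composition with a two-party function is due to \cite{RM,GGKS}. There the function grows with $n$, whereas here it is an inner product of constant length.

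\begin{theorem}
\label{T-system}
An isotone system that accepts every set $Z_{\xi}$ and none of the sets $Z'_{\eta}$ has order $N>2^{n}$.
\end{theorem}
\begin{proof}
Suppose that $N\leq2^{n}$.

\textit{Perturbation.} For each $Z_{\xi}$ choose a solution with $t_{1}\geq1$, and let $R\geq1$ bound all entries of these solutions. For $0<\varepsilon<1$, put $\psi_{j}=\min(R,\phi_{j}+\varepsilon)$. These functions are isotone, take values in $[\varepsilon,R]$, and satisfy
\begin{equation}
\psi_{j}(\lambda\bm{t},Z)<\lambda\psi_{j}(\bm{t},Z)
\qquad
\text{for $\lambda>1$}.
\label{I-strict}
\end{equation}

Every fixed point $\bm{t}$ of $\bm{\psi}(\cdot,Z_{\xi})$ has $t_{1}\geq1$. Indeed, let $\bm{q}$ be the chosen solution, and let $\lambda=\max_{j}q_{j}/t_{j}$. If $\lambda>1$, then at a maximizing index we obtain the contradiction $q_{j}\leq\psi_{j}(\lambda\bm{t},Z_{\xi})<\lambda t_{j}$.

For sufficiently small $\varepsilon$, every fixed point of every map $\bm{\psi}(\cdot,Z'_{\eta})$ has $t_{1}<1$. Otherwise, a limit of fixed points in $[0,R]^{N}$ as $\varepsilon\to0$ shows that \eqref{I-system} accepts some $Z'_{\eta}$. Fix such an $\varepsilon$.

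Apply Lemma~\ref{L-fixed} to the maps $\bm{\psi}(\cdot,Z_{\xi})$ on $[\varepsilon,R]^{N}$ to obtain a function $\bm{t}(\xi)$. Apply it also to the maps $\bm{t}\mapsto-\bm{\psi}(-\bm{t},Z'_{\eta})$ on $[-R,-\varepsilon]^{N}$, and denote the resulting function by $-\bm{t}'(\eta)$. In each case, the exceptional patterns have measure at most $2\cdot8^{-n}$.

\textit{Choice of subcubes.} For each edge, mark one of its $r$ positions at random. At every other position, independently choose one of the pairs $(\ast,0)$, $(0,\ast)$, $(1,1)$ with equal probabilities, much as in Razborov's distribution for set disjointness \cite{R92}. For $y,y'\in\{0,1\}^{E}$, let $\sigma(y)$ be the pattern with the first members of these pairs at the unmarked positions and with the bits of $y$ at the marked ones. Define $\sigma'(y')$ in the same way from the second members.

For uniform $y$, the law of $\sigma(y)$ is $\nu$ conditioned on having exactly one mark for each edge, and the same is true of $\sigma'(y')$. This condition has probability $(1-1/r)^{(r-1)n}\geq e^{-n}$. Hence the probability that some $\sigma(y)$ or $\sigma'(y')$ is exceptional for its function is at most $4\cdot2^{n}e^{n}8^{-n}<1$. Fix a choice for which none is exceptional.

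At each unmarked position, the product of the two bits is constant. There is thus a vector $z^{0}\in\{0,1\}^{E}$ such that
\begin{equation}
\langle\xi_{e},\eta_{e}\rangle\equiv z^{0}_{e}+y_{e}y'_{e}\pmod{2}
\qquad
\text{for $\xi\in[\sigma(y)]$, $\eta\in[\sigma'(y')]$}.
\label{E-product}
\end{equation}

Define
\begin{equation*}
H_{j}(y)=\max_{\xi\in[\sigma(y)]}t_{j}(\xi),
\qquad
H'_{j}(y')=\min_{\eta\in[\sigma'(y')]}t'_{j}(\eta).
\end{equation*}
The first statement of Lemma~\ref{L-fixed} gives $H_{1}(y)\geq1>H'_{1}(y')$ for all $y$ and $y'$. The second statement, with the isotonicity of $\bm{\psi}$, gives sets $J_{j}(y)$ and $J'_{j}(y')$ of at most $n/200$ edges that have the following properties.
\begin{enumerate}
\item[(a)]
If $\tilde{y}$ agrees with $y$ on $J_{j}(y)$, then $H_{j}(y)\leq\psi_{j}(\bm{H}(\tilde{y}),Z_{\xi})$ for some $\xi\in[\sigma(\tilde{y})]$.
\item[(b)]
If $\tilde{y}'$ agrees with $y'$ on $J'_{j}(y')$, then $H'_{j}(y')\geq\psi_{j}(\bm{H}'(\tilde{y}'),Z'_{\eta})$ for some $\eta\in[\sigma'(\tilde{y}')]$.
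\end{enumerate}

\textit{Compatible vectors.} Consider binary vectors $a$ and $a'$ defined on subsets $J$ and $J'$ of $E$. They \textit{determine} an edge $e$ if one of them is $0$ at $e$ or both are $1$ at $e$. We give this edge the orientation $z^{0}_{e}$ in the first case and $1-z^{0}_{e}$ in the second, in agreement with \eqref{E-product}. Call the vectors \textit{compatible} if the resulting partial orientation is safe. By Lemma~\ref{L-safe}, compatibility is preserved when either vector is restricted.

If $a$ and $a'$ are compatible and $|J\cup J'|\leq n/50$, then $a$ has an extension to $E$ that is compatible with $a'$. To see this, extend the partial orientation to a safe orientation $z$ of $J\cup J'$. Put $a_{e}\equiv z_{e}+z^{0}_{e}$ on $J'\setminus J$, and $a_{e}=1$ outside $J\cup J'$. The orientation now determined is a restriction of $z$. By symmetry, $a'$ can be extended instead.

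\textit{Comparison.} Call a triple $(j,y,y')$ \textit{admissible} if the restrictions of $y$ to $J_{j}(y)$ and of $y'$ to $J'_{j}(y')$ are compatible. Let $\lambda$ be the maximum of $H_{j}(y)/H'_{j}(y')$ over all admissible triples.

For $y=\bm{1}$, the restriction to $J_{1}(y)$ is compatible with the empty vector, because they determine no edge. Extending the empty vector gives an admissible triple with $j=1$. Thus $\lambda>1$.

Take a triple $(j,y,y')$ that attains $\lambda$. Suppose that $\psi_{j}$ depends only on $t_{k}$, $t_{l}$ and the membership of the index $(u,\alpha)$. Extend $y|_{J_{j}(y)}$ to a vector $\tilde{y}$ on $E$ that is compatible with $y'|_{J'_{j}(y')}$, and put
\begin{equation*}
K=J_{k}(\tilde{y})\cup J_{l}(\tilde{y})\cup E(u).
\end{equation*}
Since $|K\cup J'_{j}(y')|\leq3n/200+6\leq n/50$, we can extend $y'|_{J'_{j}(y')}$ to a vector $\tilde{y}'$ on $E$ that is compatible with $\tilde{y}|_{K}$. Both triples $(k,\tilde{y},\tilde{y}')$ and $(l,\tilde{y},\tilde{y}')$ are admissible, so $H_{i}(\tilde{y})\leq\lambda H'_{i}(\tilde{y}')$ for $i=k,l$.

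Choose $\xi$ and $\eta$ according to (a) and (b). The vectors $\tilde{y}|_{K}$ and $\tilde{y}'$ determine all edges at $u$. By \eqref{E-product} and Lemma~\ref{L-safe}, the inner products $\langle\xi_{e},\eta_{e}\rangle$ give $u$ the indegree $\beta_{u}$. Therefore $(u,\alpha)\in Z_{\xi}$ implies $(u,\alpha)\in Z'_{\eta}$. Using \eqref{I-strict}, we obtain
\begin{equation*}
H_{j}(y)\leq\psi_{j}(\bm{H}(\tilde{y}),Z_{\xi})\leq\psi_{j}(\lambda\bm{H}'(\tilde{y}'),Z'_{\eta})<\lambda\psi_{j}(\bm{H}'(\tilde{y}'),Z'_{\eta})\leq\lambda H'_{j}(y'),
\end{equation*}
which contradicts the choice of the triple.
\end{proof}

\subsection{Representation of cones}

We now show that a small cone containing $\mathcal{K}_{0}$ violates one of the inequalities \eqref{I-valid} by an infinite factor, and so does not even approximate the three cones. This is the case $\theta=0$ of the next theorem. Put $c=2^{-6r}/3$.

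\begin{theorem}
\label{T-cone}
Let $n$ be sufficiently large, and let $\mathcal{K}\subseteq\mathbb{X}^{d}$ have a representation \eqref{E-linear} or \eqref{E-quadratic} of size at most $2^{cd}$. Suppose that $0\leq\theta<1$ and that $\mathcal{K}$ contains all vectors $\bm{s}_{\xi}\oplus\theta\bm{1}$. Then there are a vector $\bm{x}\in\mathcal{K}$ and a labelling $\eta$ such that
\begin{equation*}
x_{0}\geq1,
\qquad
\bigoplus_{i\in I\setminus Z'_{\eta}}x_{i}\leq\theta.
\end{equation*}
\end{theorem}
\begin{proof}
It suffices to treat \eqref{E-quadratic}. For $i\in I$, put $\theta_{i}(Z)=1$ if $i\in Z$, and $\theta_{i}(Z)=\theta$ otherwise. Consider the condition that $\mathcal{K}$ contains a vector with $x_{0}\geq1$ and $x_{i}\leq\theta_{i}(Z)$ for all $i\in I$. It holds if and only if the inequalities
\begin{equation*}
t_{1}\leq(\bm{S}\bm{v})_{0},
\qquad
v_{j}\leq\min\left(v_{j},\ \min_{i:\,a_{ij}>0}\frac{\sqrt{(\bm{B}\bm{v})_{i}(\bm{C}\bm{v})_{i}}}{a_{ij}},\ \min_{i\in I:\,s_{ij}>0}\frac{\theta_{i}(Z)}{s_{ij}}\right),
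\end{equation*}
where $j=1,\ldots,k$ and empty minima are omitted, have a solution with $t_{1}\geq1$.

The right-hand sides can be computed from $\bm{v}$ and the numbers $\theta_{i}(Z)$ by $O((m+d)k)$ operations. Each is a multiplication by a constant, or the maximum, minimum or geometric mean of two values. Introduce an unknown for every intermediate value, and bound it above by the corresponding operation. By isotonicity, this does not change the possible values of $t_{1}$ and $\bm{v}$.

The result is an isotone system that accepts all sets $Z_{\xi}$. Since $2^{cd}\leq2^{n/3}$ and $d=O(n)$, its order is at most $2^{n}$ for large $n$. By Theorem~\ref{T-system}, it accepts some $Z'_{\eta}$.
\end{proof}

Complete solutions are often stated for regular vectors only, as in \cite{K1}. This makes no difference to the bound.

\begin{corollary}
\label{C-size}
For each of the cones $\mathcal{K}_{0}$, $\mathcal{K}_{+}$ and $\mathcal{K}_{L}$, the least size of a representation \eqref{E-linear} or \eqref{E-quadratic} lies between $2^{cd}$ and $2^{d}$ when $n$ is large. The lower bound also holds if one only requires that the regular vectors of the cone be exactly the vectors $\bm{S}\bm{v}$ with $\bm{v}$ regular and feasible.
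\end{corollary}
\begin{proof}
Each cone is spanned by at most $2^{d}$ indicator vectors, which gives the upper bound. Each contains $\bm{1}=\bigoplus_{\xi}\bm{s}_{\xi}$, and hence the regular vectors $\bm{s}_{\xi}\oplus\frac{1}{2}\bm{1}$. If a description of either kind has size at most $2^{cd}$, then Theorem~\ref{T-cone} yields a feasible $\bm{v}$ for which $\bm{S}\bm{v}$ violates \eqref{I-valid}. In the regular case, we replace $\bm{v}$ by its tropical sum with a small multiple of a regular feasible vector. This preserves feasibility and the violation. In both cases we contradict Lemma~\ref{L-valid}.
\end{proof}

\subsection{Simulation by matrix sparsification}

Let $\bm{A},\bm{B}\in\mathbb{X}^{m\times k}$, and attach indices from $I$ to some entries of $\bm{B}$, with repetitions allowed. For $Z\subseteq I$, form the sparsified matrix $\bm{B}[Z]$ by setting to zero the entries whose attached indices lie outside $Z$.

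Let $\Pi(Z)$ be the statement that equations \eqref{E-marginals} have a solution with $p_{0}=1$ and $p_{i}=0$ for all $i\in I\setminus Z$. It can be decided in polynomial time by Gaussian elimination.

\begin{corollary}
Suppose that, for every $Z$, the inequality $\bm{A}\bm{v}\leq\bm{B}[Z]\bm{v}$ has a regular solution if and only if $\Pi(Z)$ holds. Then $m+k\geq2^{\Omega(d)}$. Every monotone Boolean circuit for $\Pi$ also has size $2^{\Omega(d)}$. Both statements remain true if $\Pi$ requires a nonnegative solution.
\end{corollary}
\begin{proof}
In either version, $\Pi$ holds for all $Z_{\xi}$, and fails for all $Z'_{\eta}$ by Lemma~\ref{L-valid}. Write the inequality as $v_{j}\leq a_{ij}^{-1}(\bm{B}[Z]\bm{v})_{i}$ for $a_{ij}>0$, and add $t_{1}\leq\min_{j}v_{j}$. By homogeneity, a regular solution exists exactly when $t_{1}\geq1$ is possible. As in the proof of Theorem~\ref{T-cone}, we obtain an isotone system of order $O(mk)$.

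A monotone circuit becomes an isotone system when each input node is bounded above by its bit, and each gate by the minimum or maximum of its two predecessors. It remains to apply Theorem~\ref{T-system}.
\end{proof}

\section{Examples}
\label{S-E}

The first example shows that a large number of generators does not by itself prevent a small representation.

\begin{example}
\label{X-uniform}
Consider the values at $d$ distinct points of the real polynomials of degree at most $d-q$. The tropicalization of this space is spanned by the $\binom{d}{q}$ indicator vectors of the $q$-element sets. It consists of the vectors whose maximum is attained at least $q$ times.

Introduce unknowns $v_{ij}$ and $w_{ij}$ for $1\leq i\leq d$ and $1\leq j\leq q$, put $v_{0j}=0$, and impose
\begin{equation*}
v_{ij}\leq v_{i-1,j}\oplus w_{ij},
\qquad
w_{ij}\leq x_{i},
\qquad
w_{ij}\leq v_{i-1,j-1}\ \ (j>1),
\qquad
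x_{i}\leq v_{dq}.
\end{equation*}
Under the first three groups of inequalities, the greatest value of $v_{ij}$ is the $j$th largest of $x_{1},\ldots,x_{i}$, or zero if $j>i$. The last group then gives a representation of size $O(dq)$. By Corollary~\ref{C-size}, no comparable reduction is possible for $\mathcal{K}_{L}$.
\end{example}

The second example shows, on a small scale, what is lost when the equations of $L$ are tropicalized directly.

\begin{example}
Take equations \eqref{E-marginals} for the graph $K_{3,3}$ with words of length one, so that $d=49$. Let $Z$ contain the labellings with exactly one $1$ at each left vertex, and those with exactly two at each right vertex. At both ends of every edge, each bit occurs in a labelling from $Z$. Hence the indicator vector of $\{0\}\cup Z$ satisfies all the equations with $\sum$ replaced by $\bigoplus$.

However, for a conventional solution supported on $\{0\}\cup Z$, counting the ones from the left and from the right gives $3p_{0}=6p_{0}$, so that $p_{0}=0$. The indicator vector therefore lies outside the tropical linear space. For the spaces of Section~\ref{S-PRC}, Theorem~\ref{T-cone} shows that such extraneous solutions persist until exponentially many unknowns or constraints are added.
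\end{example}

\section{Conclusion}

We have shown that a tropical linear space defined by sparse conventional equations can need $2^{\Theta(d)}$ parameters or constraints. For this space, and for the tropicalization of its nonnegative part, the plain generating matrix is optimal up to a polynomial among all descriptions by two-sided inequalities with auxiliary unknowns. Large coefficients, approximation and the quadratic constraints of tropical spectrahedra do not change this.

The constant in the exponent is extremely small, so the result is asymptotic. It concerns the size of descriptions and gives no lower bound on the time needed to find one solution. Open questions include the best constant in the exponent, and a characterization of the matroids whose tropical linear spaces have representations of polynomial size.

\end{document}
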